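# Approximating Maximum Quadratic Assignment with Costs and Forbidden Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum quadratic assignment with the triangle inequality when the linear term may be negative or may forbid assignments. In quasi-polynomial time we guarantee 1/7 − ε of the quadratic term plus the entire linear term. Replacing 1/7 by a constant above 1/3 is NP-hard. If the linear term is nonnegative and an ε fraction of it may be lost, then 1/3 − ε is attained in polynomial time.

**Keywords:** Approximation algorithm; quadratic assignment problem; forbidden assignments; local search

## 1 Introduction

Let V = {1,…,n} index both a set of facilities and a set of locations. We are given nonnegative symmetric matrices A = (a_ij) and B = (b(p,q)), and a third matrix C = (c_ip). Throughout, B has zero diagonal and satisfies the triangle inequality. The value of a permutation π is Q(π) + C(π), where

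Q(π) = Σ_{i<j} a_ij b(π(i),π(j)),  C(π) = Σ_i c_{i,π(i)}.

Arkin, Hassin and Sviridenko [1] approximate the maximum value within 1/4 when C ≥ 0. Their algorithm solves a linear assignment problem and then makes random swaps, which undo about half of that solution.

We ask whether the linear term can be kept whole. This is necessary if placing a facility has a cost, or if some locations are unsuitable for it. We therefore allow each c_ip to be any rational number or −∞. A permutation is *feasible* if C(π) is finite, and we assume that one exists. Call π an *(α,β)-approximation* if

Q(π) + C(π) ≥ αQ(σ) + βC(σ) for every feasible σ.

A guarantee for C ≥ 0 with β < 1 does not extend to this setting. Adding a constant to C changes the ratio, and a large bonus on the permitted pairs enforces only about a β fraction of the restrictions. We know of no earlier guarantee for general C. We prove the following for every fixed ε > 0.

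- For arbitrary C, a (1/7 − ε, 1)-approximation can be found in deterministic quasi-polynomial time (Theorem 1). This is the main result.
- For arbitrary C, an (Ω(1/log³ n), 1)-approximation can be found in randomized polynomial time (Theorem 2). This result alone relies on the recent preprint [3].
- For C ≥ 0, a (1/3 − ε, 1 − ε)-approximation can be found in polynomial time (Theorem 3).
- Finding an (α,β)-approximation is NP-hard when 3α + 4β > 5, even for C ≥ 0 (Theorem 4).

Thus for C ≥ 0 the best α tends to exactly 1/3 as β increases to 1, unless P = NP. At β = 1 we leave open the gap between 1/7 and 1/3, and whether a constant is possible in polynomial time.

## 2 Special cases and related problems

In *quadratic assignment with lists*, every c_ip is 0 or −∞, so Q is maximized over the perfect matchings of a given bipartite graph. Theorem 1 gives the ordinary ratio 1/7 − ε in quasi-polynomial time. Examples are maximum linear arrangement with permitted positions for each vertex, and metric maximum clustering with given sizes and permitted clusters for each point.

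In *lexicographic assignment*, Q is maximized among the optimal solutions of a linear assignment problem. By complementary slackness this is a problem with lists.

For C = 0, the best published ratio we know is (e−1)/(2e) ≈ 0.316, due to Nagarajan and Sviridenko [12]. Theorem 3 improves both this and the ratio of [1]. Without the triangle inequality, [11] gives ratio Ω(1/√n) and superconstant hardness.

In *submodular perfect matching*, a monotone submodular function is maximized over bipartite perfect matchings. Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [7] obtain a logarithmic ratio in quasi-polynomial time through orienteering, with nearly matching hardness. They also obtain 1/2 − ε for nearly perfect matchings by local search. Belgi and Nutov [3] reach the logarithmic ratio in polynomial time. The work [7] is the closest to ours, and Lemma 1 and Theorem 3 are counterparts of its two algorithms. Our objective is not submodular, and for it a constant survives the requirement of a perfect matching.

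We also borrow several general ideas. Guarantees that keep a whole linear term appear in [14], and local search with a modified objective in [8]. Recursion that guesses the interface between two halves is used in [6]. Lemma 3 combines region growing [9] with the light in-balls and out-balls of [4].

## 3 Algorithm

**Theorem 1** *For arbitrary C and 0 < ε < 1/7, a (1/7 − ε, 1)-approximation can be computed deterministically in time n^{O(log⁴(n/ε)/ε)} times a polynomial in the input size.*

From now on, assume that n ≥ 2 and that 1/ε ≥ 2 is an integer. Put L = 4n/ε. Logarithms are to base 2.

The algorithm is a local search. In each iteration we rename the locations so that the current permutation π is the identity. The *exchange digraph* on V has an arc (i,k) whenever k ≠ i and c_ik is finite. Feasible permutations correspond to sets of vertex-disjoint directed cycles, and we identify the two. Put q_i = Σ_j a_ij b(i,j), so that Σ_i q_i = 2Q(π).

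A *gain function* is a nonnegative function N such that every feasible ρ satisfies

Q(ρ) − Q(π) ≤ N(ρ) ≤ Q(ρ) − Q(π) + Σ_{i: ρ(i)≠i} q_i,  (1)

N(ρ) ≤ Σ_{cycles Y of ρ} N(Y).  (2)

A *κ-oracle* for N receives positive integer arc lengths ℓ. It either returns a feasible ρ with κN(ρ) > ℓ(ρ), or correctly reports that N(Y) ≤ ℓ(Y) for every cycle Y with ℓ(Y) ≤ L. By (1), N vanishes at the identity, so a returned ρ moves some facility.

```
Exchange
  input    Matrices A, B, C and a κ-oracle.
  returns  A feasible permutation π.
  begin
    π := a permutation maximizing C.
    repeat L times
      Rename the locations so that π is the identity.
      e(i,k) := κ q_i + (2κ+1)(c_ii − c_ik) + 1 for each arc (i,k).
      if some cycle Y has e(Y) < 0
        then π := Y.
        else Compute y with e(i,k) + y_i − y_k ≥ 0 on all arcs.
             ℓ(i,k) := ⌊e(i,k) + y_i − y_k⌋ + 1.
             if the oracle returns ρ then π := ρ else return π.
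      end if
    end repeat
    return π.
  end Exchange
```

Figure 1: Algorithm Exchange

**Lemma 1** *Suppose that every feasible π has a gain function with a κ-oracle. Then a ((1−ε)/(2κ+1), 1)-approximation can be computed with polynomially many oracle calls and polynomial additional time.*

**Proof:** Fix a feasible σ. If Q(σ) = 0, a maximizer of C suffices. Otherwise, multiplying A and C by a suitable power of 2 gives L/2 ≤ Q(σ) ≤ L. Only polynomially many powers are relevant. We run Exchange for each, and keep the best of the outputs and a maximizer of C. Consider the run with the correct power.

Let Φ = κQ + (2κ+1)C, and let |ρ| be the number of facilities that ρ moves. By (1),

Φ(ρ) − Φ(π) ≥ κN(ρ) − e(ρ) + |ρ|.

The numbers y cancel around cycles, so e(ρ) ≤ ℓ(ρ) ≤ e(ρ) + |ρ|. Hence each move raises Φ by at least 1. If L moves are made, then by the initial choice of π,

(2κ+1)(Q(π) + C(π)) ≥ Φ(π) ≥ L + (2κ+1)C(σ),

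which suffices because L ≥ Q(σ).

Otherwise the oracle stopped the search. We claim that Q(σ) − Q(π) ≤ ℓ(σ). This is immediate if ℓ(σ) > L. If not, it follows from (1), (2) and the oracle's report. Therefore

Q(σ) − Q(π) ≤ e(σ) + n ≤ 2κQ(π) + (2κ+1)(C(π) − C(σ)) + 2n.

Since 2n ≤ εQ(σ), rearranging proves the lemma. ∎

## 4 Finding an improvement

We now construct an oracle with κ close to 3. Improving cycles may be very long, so they cannot be enumerated. We show that only cycles without shortcuts matter, and that these can be split recursively along small interfaces.

For each pair i,j, merge the locations i and j into one point. That is, let r_ij(p) = min{b(p,i), b(p,j)} and

d_ij(p,q) = min{ b(p,q), r_ij(p) + r_ij(q) }.

Since r_ij(p) ≤ b(p,q) + r_ij(q), the function d_ij satisfies the triangle inequality. Also d_ij(i,j) = 0 and d_ij(p,q) ≤ b(p,q) ≤ d_ij(p,q) + b(i,j). It follows, pair by pair, that

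N(ρ) = Σ_{i<j} a_ij d_ij(ρ(i),ρ(j))

satisfies (1).

Let φ_ij(p) be the vector (d_ij(p,v))_{v∈V}. Then ‖φ_ij(p) − φ_ij(q)‖_∞ = d_ij(p,q), and φ_ij(i) = φ_ij(j). For a real vector x indexed by arcs, define

N(x) = Σ_{i<j} a_ij ‖ Σ_k x_ik(φ_ij(k) − φ_ij(i)) − Σ_k x_jk(φ_ij(k) − φ_ij(j)) ‖_∞.

This is a seminorm that agrees with N(ρ) on incidence vectors, so (2) holds. We apply it to walks by counting arcs with multiplicity.

We use the parameters

J = ⌈log L⌉ + 1,  γ = ε/(8J),  K = 32/γ,  D = 6J,  W = 2JKD.

Let dist denote directed distance under ℓ, and let Y[u,v] be the path from u to v along a cycle Y. Call Y *taut* if all distinct u,v on it satisfy

dist(u,v) + dist(v,u) > γ · min{ ℓ(Y[u,v]), ℓ(Y[v,u]) }.

**Lemma 2** *If (1+ε)N(Y) ≤ ℓ(Y) for all taut cycles of length at most L, then N(Y) ≤ ℓ(Y) for all cycles of length at most L.*

**Proof:** Let f(x) = x(1 + 8γ log x), so that f(x) ≤ (1+ε)x on [1,L]. We prove (1+ε)N(Y) ≤ f(ℓ(Y)) for all nonempty closed walks of length at most L, by induction on the length.

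A closed walk that is not a simple cycle splits into two shorter closed walks, and f is superadditive. A taut cycle is covered by the hypothesis.

In the remaining case there are u,v on Y with s = ℓ(Y[u,v]) ≤ x/2, where x = ℓ(Y), and paths R from v to u and R′ from u to v of total length at most γs. The closed walks

Z₁ = Y[u,v] + R,  Z₂ = Y[v,u] + R′,  Z₃ = R + R′

are all shorter than Y, and Y = Z₁ + Z₂ − Z₃ as vectors. Their lengths sum to at most x + 2γs. Moreover s ≤ ℓ(Z₁) ≤ x/√2, so log ℓ(Z₁) ≤ log x − 1/2. By induction,

(1+ε)N(Y) ≤ Σ_k f(ℓ(Z_k)) ≤ (x + 2γs)(1 + 8γ log x) − 4γs ≤ f(x). ∎

A *ball* is a set Out(u,t) = {v : dist(u,v) ≤ t} or In(u,t) = {v : dist(v,u) ≤ t}, with t ≥ 0. There are at most 2n² balls. Let 𝒮 be the family of unions of at most 2W balls, so that |𝒮| = n^{O(W)}.

For the next two lemmas, fix a taut cycle Y with ℓ(Y) ≤ L. For F ⊆ V, let vol(F) be the total length of the arcs of Y with both ends in F.

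**Lemma 3** *Suppose vol(F) > 0 and at most W arcs of Y leave F. Then F has a partition (F₁,F₂) such that:*

1. *one of the parts is F ∩ S for some S ∈ 𝒮;*
2. *both parts have volume at most (7/8)vol(F);*
3. *at most 2JK arcs of Y go from F₂ to F₁.*

**Proof:** Call the arcs of Y with both ends in F *inner*. Put z = vol(F) and r = z/K. Give each vertex v a weight ω(v), equal to the length of the inner arc leaving v, or 0 if there is none. Then ω(V) = z, and vol(F′) ≤ ω(F′) for F′ ⊆ F.

If some v has ω(v) > z/4, take F₂ = {v} = Out(v,0). So assume that all weights are at most z/4. Call a set *light* if its weight is at most 3z/4.

For each u on Y, at least one of Out(u,2r) and In(u,2r) is light. Otherwise their intersection has weight greater than z/2. By tautness, each vertex of Y in the intersection lies less than 4r/γ = z/8 before or after u along Y. All these vertices lie on a subpath of length less than z/4. Their weight is at most this length plus the weight of the subpath's last vertex, hence at most z/2. This is a contradiction.

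Call u ∈ F on Y *good* if Out(u,2r) is light. Suppose first that the good vertices have total weight at least z/2.

The inner arcs divide the vertices of Y in F into at most W paths. (If all of Y lies in F, omit one arc.) Cut these paths greedily into vertex-disjoint subpaths of length at most r. Each cut, together with the subpath preceding it, uses more than r of inner length. So there are at most W + K ≤ 2W subpaths. Choose as a *center* the first good vertex of each subpath that has one. The out-balls of radius r around the centers cover all good vertices.

Starting from S = ∅, process the centers in turn. For a center u and t ∈ [r,2r], consider the inner arcs with tail in Out(u,t) ∖ S. Let m(t) be their total length, and let x(t) be the number of them with head outside Out(u,t). An arc contributes to x(t) on an interval no longer than the arc itself, so

∫_{t₀}^{t₁} x(t) dt ≤ m(t₁).

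We claim that some t ∈ [r,2r] has x(t) ≤ 2J·m(t)/r. If m(r) = 0, take t = r. Otherwise 1 ≤ m(r) ≤ m(2r) < 2^J. Then one of the J equal subintervals [t₀,t₁] of [r,2r] has m(t₁) ≤ 2m(t₀), and averaging over it gives the required t. Add this ball Out(u,t) to S.

Stop as soon as ω(S) ≥ z/8. This happens because the balls together cover the good vertices. Each ball is light, so at that moment ω(S) ≤ 7z/8. Every inner arc leaving S was counted in x(t) when its tail entered S. The quantities m(t) for different balls involve disjoint sets of arcs. Hence at most 2Jz/r = 2JK inner arcs leave S. Take F₂ = F ∩ S.

If the good vertices weigh less than z/2, then the vertices with light in-balls weigh at least z/2. Use the last such vertex of each subpath as a center, grow in-balls, and interchange heads and tails in the definitions of m and x. Then at most 2JK inner arcs enter S, and we take F₁ = F ∩ S. ∎

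Let τ : F → P be a bijection between subsets of V. Call τ *k-thin* if one of the following holds:

- τ(i) ≠ i for at most W facilities i.
- k ≥ 1, and for some S ∈ 𝒮 the restrictions of τ to F ∩ S and F ∖ S are (k−1)-thin, and τ maps at most W elements of F ∩ S outside F ∩ S.

**Lemma 4** *The permutation Y is D-thin.*

**Proof:** Starting from V, apply Lemma 3 recursively to every part of positive volume. We check that at most 2JKk arcs of Y leave a part F at depth k.

Write V = F⁻ ∪ F ∪ F⁺. Here F⁻ is the union of the first parts split off on the way to F, and F⁺ is the union of the second parts split off. Every arc from F to F⁻, and every arc leaving F⁺, goes from the second part to the first in one of these k splits. So Y has at most 2JKk such arcs in total. Since Y is a cycle, it enters F⁺ as often as it leaves F⁺. Thus its arcs from F to F⁺ are no more numerous than its arcs leaving F⁺, and the bound follows.

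Hence Lemma 3 applies at all depths up to D. Volumes are integers and (7/8)^D L < 1, so the recursion ends by depth D. In a part of volume zero, every facility that moves leaves the part, so at most W of them move. ∎

For a bijection ρ : F → P, let N(ρ) include only the pairs inside F. Given a matrix g with rational or −∞ entries, put

g(ρ) = Σ_{i∈F} g_{i,ρ(i)},  U(ρ) = 3N(ρ) + g(ρ).

Call (F,P) *matchable* if some bijection from F to P has finite g. For bijections on disjoint sets F₁ and F₂, put

X(ρ₁,ρ₂) = Σ_{i∈F₁, j∈F₂} a_ij d_ij(ρ₁(i),ρ₂(j)).

With one argument fixed, X is a linear term in the other, so it can be added to g. Procedure Split of Figure 2 uses this to let two halves respond to each other.

```
Split(F, P, g, k)
  input    A matchable pair (F,P), a matrix g and a depth k.
  returns  A bijection from F to P.
  begin
    Record one bijection with finite g.
    Record all bijections that move at most W facilities.
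    if k ≥ 1 then
      for each S ∈ 𝒮 and P₁ ⊆ P such that, with F₁ = F∩S, F₂ = F∖S
          and P₂ = P∖P₁, both (F₁,P₁) and (F₂,P₂) are matchable
          and |P₁∖F₁| ≤ W
        ρ₁ := Split(F₁, P₁, g, k−1).
        ρ₂ := Split(F₂, P₂, g, k−1).
        Record ρ₁ ∪ ρ₂.
        repeat 2/ε times
          ρ₁′ := Split(F₁, P₁, g + X(·,ρ₂), k−1).
          ρ₂′ := Split(F₂, P₂, g + X(ρ₁,·), k−1).
          Replace (ρ₁,ρ₂) by whichever of (ρ₁′,ρ₂) and (ρ₁,ρ₂′) has
            the larger Ψ, where Ψ(η₁,η₂) = U(η₁) + U(η₂) + X(η₁,η₂).
          Record ρ₁ ∪ ρ₂.
        end repeat
      end for
    end if
    return a recorded bijection maximizing U.
  end Split
```

Figure 2: Procedure Split

The next lemma shows that the factor 3 is lost only once, whatever the depth of the recursion.

**Lemma 5** *The output ρ of Split(F,P,g,k) satisfies U(ρ) ≥ (1−ε)N(τ) + g(τ) for every k-thin τ : F → P.*

**Proof:** We use induction on k, for all g simultaneously. We may assume that g(τ) is finite. If τ moves at most W facilities, it is recorded and we are done. Otherwise consider the pass in which S witnesses that τ is k-thin and P₁ = τ(F₁).

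Let τ₁ and τ₂ be the two restrictions of τ. Put X* = X(τ₁,τ₂) and

H = (1−ε)(N(τ₁) + N(τ₂)) + g(τ).

We need a recorded bijection with U ≥ H + (1−ε)X*. By induction, the initial pair has Ψ ≥ H.

The triangle inequality along τ(i), ρ₂(j), ρ₁(i), τ(j) gives

X* ≤ X(τ₁,ρ₂) + X(ρ₁,ρ₂) + X(ρ₁,τ₂).

Also U(ρ₁ ∪ ρ₂) = Ψ(ρ₁,ρ₂) + 2X(ρ₁,ρ₂). Applying the induction hypothesis to the two calls of a round, we get

Ψ(ρ₁′,ρ₂) + Ψ(ρ₁,ρ₂′) ≥ H + U(ρ₁) + U(ρ₂) + X(τ₁,ρ₂) + X(ρ₁,τ₂)

  ≥ 2Ψ(ρ₁,ρ₂) + H + X* − U(ρ₁ ∪ ρ₂).

If no recorded bijection reaches the target, every round raises Ψ by at least εX*/2. The last pair then has U(ρ₁ ∪ ρ₂) ≥ Ψ(ρ₁,ρ₂) ≥ H + X*, a contradiction. ∎

**Proof of Theorem 1:** Let κ = 3(1+ε)/(1−ε). Set g_ii = 0, g_ik = −(3/κ)ℓ(i,k) on arcs, and g_ik = −∞ otherwise. Let ρ = Split(V,V,g,D). By Lemmas 4 and 5, every taut cycle Y of length at most L satisfies

(3/κ)(κN(ρ) − ℓ(ρ)) ≥ (1−ε)(N(Y) − ℓ(Y)/(1+ε)).

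If the left side is positive, return ρ. Otherwise Lemma 2 shows that N(Y) ≤ ℓ(Y) for all cycles of length at most L. This is a κ-oracle, and Lemma 1 gives α = 1/7 − O(ε). Decreasing ε by a constant factor gives the stated guarantee.

A call of Split examines n^{O(W)} bijections and pairs (S,P₁), and makes n^{O(W)} recursive calls. The depth is D, and all numbers have polynomial size. The time bound follows from WD = O(J⁴/ε). ∎

## 5 Polynomial time

Belgi and Nutov [3, Corollary 12] show that a monotone submodular reward can be maximized over the perfect matchings of an m-vertex bipartite graph within a factor O(log m), in polynomial time. We use this as a subroutine. It may be randomized, since repetition makes its failure probability negligible.

**Theorem 2** *For arbitrary C, a randomized polynomial-time algorithm using the subroutine of [3] finds an (Ω(1/log³ n), 1)-approximation with high probability. If B is given by points in ℓ₁, the first factor is Ω(1/log² n).*

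**Proof:** Bourgain's embedding [5, 10] yields, in randomized polynomial time, an ℓ₁ distance b′ with b′ ≤ b ≤ O(log n)·b′. So it suffices to prove the second claim. In that case b is an explicit nonnegative combination Σ_S μ_S δ_S of polynomially many cut distances. We take ε = 1/2 and construct an O(log² n)-oracle.

A *test* is a triple (i,j,S) with i < j such that S does not separate the current locations i and j. Its weight is a_ij μ_S. An arc (u,v) *toggles* the test if u ∈ {i,j} and S separates u from v. A multiset of arcs *passes* the test if it toggles it an odd number of times.

In this proof, N denotes the total weight of the tests passed. It is subadditive, so (2) holds. A permutation ρ passes (i,j,S) exactly when S separates ρ(i) from ρ(j). Hence N(ρ) − (Q(ρ) − Q(π)) is the weight of the separations lost by ρ, which gives (1).

Fix a shortest path P(u,v) for each reachable pair, with P(u,u) empty. A *step* from u to v is a nonempty walk R that is either the arc (u,v) or a concatenation P(u,w)P(w,v). Its *alternative* is P(u,v). The step *covers* the tests passed by exactly one of R and P(u,v).

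Fix s ∈ V and an integer M ≤ L. Sequences of steps from s to s of total length at most M are the source–sink paths of an acyclic digraph of polynomial size. Its nodes record the current vertex and the length used, and parallel arcs are subdivided. These paths are in turn the perfect matchings of a bipartite graph. To see this, take a tail copy of every node but the sink and a head copy of every node but the source. Add an edge for each arc, and an edge between the two copies of each internal node. The weight covered is monotone submodular, so [3] finds a sequence whose coverage is within O(log n) of the maximum.

In this sequence, replace each step by its alternative independently with probability 1/2. The result is a closed walk Z of length at most M that passes each covered test with probability 1/2. By conditional expectations, we find Z with N(Z) at least half the weight covered.

Now let Y be a cycle through s of length M, and let h = ⌈log n⌉. List its vertices as s = v₀, v₁, …, v_{2^h} = s, padding with copies of s. For 0 ≤ k ≤ h, let Y_k join every 2^k-th vertex of this list by the paths P. Put Y₋₁ = Y. For each k ≥ 0, the walk Y_{k−1} is a sequence of steps, of total length at most M, whose alternatives form Y_k.

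Since Y_h is empty, every test passed by Y is covered by one of these h + 1 sequences. One sequence therefore covers weight at least N(Y)/(h+1). Hence κN(Z) ≥ N(Y) for some κ = O(log² n).

If N(Y) > ℓ(Y), then κN(Z) > ℓ(Z). By subadditivity, some simple cycle in a decomposition of Z satisfies the same inequality. Trying all s and M thus gives a κ-oracle, and Lemma 1 applies. ∎

If a small part of a nonnegative linear term may be lost, short cycles suffice.

**Theorem 3** *For C ≥ 0, a ((1−ε)/3, 1−ε)-approximation can be computed deterministically in time n^{O(1/ε)} times a polynomial in the input size.*

**Proof:** Let Φ = Q + 3C and k = 8/ε. Start from any permutation and make 2n/ε moves. Each move is a cyclic exchange of at most k facilities that maximizes Φ, with the empty exchange allowed. Return the visited permutation with the largest Q + C.

Fix σ, rename the locations so that the current π is the identity, and let Δ ≥ 0 be the gain of the best move. Divide each cycle of σ with m > k facilities into ⌈m/k⌉ ≤ 2m/k consecutive segments of at most k facilities, starting at a uniformly random place. Close each segment into a cycle, and call the resulting permutation σ′. Only the last facility of a segment is placed differently from σ, so Pr[σ′(i) ≠ σ(i)] ≤ 2/k. All terms of Φ are nonnegative, and therefore E Φ(σ′) ≥ (1 − ε/2)Φ(σ).

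Sum Q(Y) − Q(π) over the cycles Y of σ′. A pair i,j lying in two different nontrivial cycles contributes a_ij times

b(σ′(i),j) + b(i,σ′(j)) − 2b(i,j) ≥ b(σ′(i),σ′(j)) − 3b(i,j).

Any other pair contributes exactly a_ij(b(σ′(i),σ′(j)) − b(i,j)). The changes in C sum to C(σ′) − C(π). Taking expectations,

nΔ ≥ (1 − ε/2)Φ(σ) − 3(Q(π) + C(π)).

Suppose that every visited π has 3(Q(π) + C(π)) < (1−ε)Φ(σ). Then every move gains at least εΦ(σ)/(2n). The last π therefore has 3(Q(π) + C(π)) ≥ Φ(π) ≥ Φ(σ), a contradiction. ∎

## 6 Hardness

The last result starts from the direct encoding of label cover discussed in [11]. The obstacle noted there is that a vertex need not be mapped to one of its own labels. A linear term removes this obstacle, and distances 1, 2 and 3 make the instance metric.

**Theorem 4** *For constants α,β ∈ [0,1] with 3α + 4β > 5, finding an (α,β)-approximation is NP-hard, even when C ≥ 0. For quadratic assignment with lists, every constant ratio above 1/3 is NP-hard.*

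**Proof:** A label cover instance consists of a bipartite graph with edge set E, a label set Σ, and a set of accepted label pairs for each edge. For every δ > 0, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than δ|E| edges [2, 13].

The locations are the pairs (v,x), where v is a vertex and x ∈ Σ. Distinct locations on the same side of the bipartition are at distance 2. Locations (u,x) and (v,y) on opposite sides are at distance 3 if uv is an edge that accepts (x,y), and at distance 1 otherwise. Every triangle has sides 2,2,2 or 2,s,t with s,t ∈ {1,3}, so B is a metric.

The facilities are the vertices, together with enough isolated dummies, and A is the adjacency matrix. Say that a vertex v is *at home* if it is placed at some (v,x). Let its entry of C be 2·deg(v) there, and let all other entries be 0.

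A satisfying labeling gives Q = 3|E| and C = 4|E|. In any permutation, each edge contributes its distance, plus 2 for each endpoint at home. This contribution is 7 if both endpoints are at home with an accepted pair of labels, and at most 5 otherwise. So in the second type of instance every value is at most (5 + 2δ)|E|. Choosing 2δ < 3α + 4β − 5 proves the first claim.

For the second claim, use lists that force each vertex to be at home and leave the dummies free. The optimum is 3|E| in the first type of instance and at most (1 + 2δ)|E| in the second. ∎

In particular, the constant 1/7 in Theorem 1 cannot be raised above 1/3 unless NP has quasi-polynomial-time algorithms.
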